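\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,parskip,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LL}{\mathcal{L}}

\title{\bf Imitation Is Nearly Optimal on Every Social Network\\ of Bounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a group that looks for the best of $m$ options by imitation. In each step, every individual looks at the option of a random neighbor (or, rarely, at a random option) and adopts it with a probability that depends on one noisy signal of its quality. Celis, Krafft and Vishnoi analyzed such dynamics when everyone observes everyone, and asked how its efficiency depends on the social network. We answer this for all connected networks of bounded degree. Let $r_v$ be the least $r$ such that $r$ times the size of the ball of radius $r$ around $v$ is at least $m$. No distributed algorithm lets $v$ find the best option in $o(r_v)$ steps, even with unlimited memory and message size and full knowledge of the network. \emph{Can individuals who remember only their current option come close to this limit?} We prove that they can. With parameters that do not depend on the network, and with as few as $\mathrm{polylog}(m)$ individuals, every $v$ holds the best option with high probability at any time after $r_v\cdot e^{O(\sqrt{\log m\log\log m})}$. The overhead is nearly tight: on the binary tree it is $e^{\Omega(\sqrt{\log m})}$. The proof combines an approximate duality, which removes the noise in the signals, with a growth theorem for the biased voter model on arbitrary graphs of bounded degree.
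\end{abstract}

\section{Introduction}

People and social animals often choose among options by copying one another. From a computational point of view, a natural test of such a behavior is to compare it with the best algorithm that could be run by the same individuals over the same connections. Celis, Krafft and Vishnoi \cite{CKV} studied a behavior of this kind in which $N$ individuals face $m$ options of unknown quality and repeat two steps:
\begin{enumerate}
\item {\bf Sampling --} pick another individual at random and look at her option;
\item {\bf Adopting --} take up this option with a probability that is higher if its latest signal was good.
\end{enumerate}
They showed that a large, well-mixed group behaving in this way simulates the multiplicative weights method, and hence has low regret.

Real groups are not well mixed, and the first open problem in \cite{CKV} is to understand the dynamics when individuals sample only their neighbors in a network. The link to multiplicative weights is then lost. An option gains ground only where its holders border on other individuals, so its popularity no longer determines its growth. Moreover, everyone sees the same signals, so a run of bad luck strikes the whole network at once. This leaves the question: \emph{how much does a group on a network lose by relying on imitation?}

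\subsection*{Our Contribution.}
We address two forms of this question:
\begin{itemize}
\item \emph{which feature of the network determines how long an individual takes to learn?}
\item \emph{how much faster could she learn under the best algorithm designed for that network?}
\end{itemize}
For networks of bounded degree, the answer to the first is the volume of the balls around her, and the answer to the second is a factor $m^{o(1)}$. This holds on each network and for each individual separately. The diameter and the mixing time play no role. We also determine the worst-case value of the factor, up to $\sqrt{\log\log m}$ in the exponent. For networks with large but comparable degrees we give a bound in terms of small-set expansion, and we show that with no condition on degrees learning can fail altogether.

Two ideas drive the proof:
\begin{itemize}
\item The dynamics is approximately dual to a \emph{noiseless} dynamics with two options, run backwards in time. An individual learns once this process, started near her, has occupied enough points of space-time.
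\item The noiseless dynamics can drift away from any given vertex, so it need not advance along shortest paths. We show that it leaves behind self-sustaining colonies, and that these link up with each other over a small number of scales.
\end{itemize}

\section{Model, Our Results and Overview}

\subsection{The Model}
The individuals are the vertices of a finite connected simple graph $G=(V,E)$ with $|V|=N$. We write $B(v,r)$ for the ball of radius $r$ around $v$. There are $m\ge2$ options with qualities $\eta_1>\eta_2\ge\dots\ge\eta_m$ in $[0,1]$, and $\Delta:=\eta_1-\eta_2$. At time $t$, option $j$ emits an independent signal $R_j^t\sim\mathrm{Bernoulli}(\eta_j)$, common to all individuals. Each individual holds one option, and the initial options are arbitrary. At step $t+1$, all individuals independently do the following.

\paragraph{(1) Sampling.} With probability $\mu>0$, consider a uniformly random option. Otherwise, consider the option held at time $t$ by a uniformly random neighbor.

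\paragraph{(2) Adopting.} Adopt the considered option $j$ with probability $\beta>\frac12$ if $R_j^{t+1}=1$, and with probability $\alpha=1-\beta$ if $R_j^{t+1}=0$. If it is not adopted, keep the current option.

In \cite{CKV}, an individual who does not adopt sits out and cannot be sampled. On a sparse graph this can leave nobody to sample, so we let her keep her option, as in \cite{SZL,LA}. We write $\delta:=\beta-\alpha$, which for small $\delta$ is about half the parameter $\ln(\beta/\alpha)$ of \cite{CKV}. Let $A_t$ be the set of individuals holding option $1$ at time $t$.

\subsection{Our Results and Overview}
The benchmark for individual $v$ is
\[ r_v:=\min\{r\in\mathbb N: r\,|B(v,r)|\ge m\}. \]
For $N\ge m$, it is of order $\log m$ on a bounded-degree expander and $m^{1/(d+1)}$ on a $d$-dimensional grid. It is always $O(\sqrt m+m/N)$. Well before time $r_v$, it is unlikely that anyone whom $v$ can have heard from has tried the best option, so every algorithm needs $\Omega(r_v)$ steps (Proposition~\ref{prop:all}).

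Our upper bounds assume that, for a large absolute constant $C$ and a degree parameter $D\ge2$,
\begin{equation}\label{eq:star}
\delta\le\frac{\Delta}{C\ln(m/\mu)},\qquad \mu\le(\delta/D)^C,\qquad N\ge1/\mu .
\end{equation}
Given $\varepsilon\in(0,1)$, the first two conditions hold for $\delta=\Delta/(C'\ln\frac{mD}{\varepsilon\Delta})$ and $\mu=(\varepsilon\delta/D)^C$, where $C'$ is a larger constant. For fixed $D,\Delta,\varepsilon$ this gives $1/\mu=\mathrm{polylog}(m)$. The informal statements below refer to this choice. The first is our main result; see Theorem~\ref{thm:main}(a).

\emph{\textbf{Imitation is nearly optimal for every individual of every network.} If all degrees are at most $D$, then each $v$ holds the best option with probability at least $1-\varepsilon$ at every time $t\ge\Lambda r_v$, where $\Lambda=e^{O(\sqrt{\log m\log\log m})}$.}

The factor $\Lambda$ remains $m^{o(1)}$ whenever $D$, $1/\Delta$ and $1/\varepsilon$ are $m^{o(1)}$. As in \cite{CKV}, let $\mathrm{Regret}(T)$ be $\eta_1$ minus the expected quality of the option held, averaged over individuals and over the times $0,\dots,T-1$. Summing over $t$ and $v$ gives
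\[ \mathrm{Regret}(T)\le\varepsilon+\frac1N\sum_v\min\Big\{1,\frac{\lceil\Lambda r_v\rceil}{T}\Big\}\qquad\text{for all }T. \]
For $m\ge4$, Proposition~\ref{prop:all} shows that every algorithm has regret at least $\frac{\Delta}{16N}\sum_v\min\{1,r_v/T\}$ on some instance with gap $\Delta$.

\emph{\textbf{The overhead is nearly tight.} On the complete binary tree with $m$ leaves, $r_v=O(\log m)$, but a leaf needs $e^{\Omega(\sqrt{\log m})}$ steps to learn by imitation} (Proposition~\ref{prop:tree}).

For large degrees, let $\varphi(n)$ be the minimum of $|E(Z,V\setminus Z)|/\sum_{u\in Z}\deg u$ over sets $Z$ with $1\le|Z|\le n$.

\emph{\textbf{Comparable degrees suffice for learning.} If all degrees are within a factor $D$ of each other, everyone learns in time $\mathrm{polylog}(m)\cdot(1/\varphi(n)+m/n)$, for any $n\le\min\{m,N-1\}$} (Theorem~\ref{thm:main}(b)). \emph{On a star, the group never learns} (Proposition~\ref{prop:star}).

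In particular, on the complete graph and on regular expanders the time is $\mathrm{polylog}(m)(1+m/N)$.

The proof first reduces learning to the growth of a noiseless process $S_t$ (Section~\ref{sec:main}). We then locate \emph{cores}: sets which $S_t$ can capture from a single vertex, and which it then holds for a very long time. From any vertex $x$, a random walk soon reaches either the center of a core or a vertex from which $S_t$ can grow large quickly. Let $\nu_x$ be the law of the point reached. By reversibility, $\nu_x$ governs both how often a visit to $x$ seeds a given core and how often a captured core causes a visit to $x$. So two families of cores, each with noticeable $\nu_x$-mass, quickly capture each other. A single core may have tiny mass, and we therefore merge families in rounds. A packing argument shows that a round typically multiplies the size of a family by a large factor $M$, while it multiplies the time by only $\mathrm{polylog}(m)$. Balancing $M$ against the cost of $\log m/\log M$ rounds gives $\Lambda$.

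\section{Related Work}
The analysis in \cite{CKV} is for the complete graph, with $N\ge m^{\Omega(1/\delta^2)}$ and horizons polynomial in $N$. Lazarsfeld and Alistarh \cite{LA} prove regret and consensus bounds for related memoryless rules, again on the complete graph. The closest work on networks is by Su, Zubeldia and Lynch \cite{SZL}. For independent private signals, they prove eventual learning on regular and doubly stochastic graphs. Their rates come from a mean-field limit, which needs the minimum degree to diverge. Tao et al.\ \cite{Tao} treat general networks with a different protocol, in which choices are forwarded along random walks until they mix. Algorithms for cooperative bandits on graphs, such as \cite{CGMM,MKR}, keep statistics on the options at every node. Comparing an algorithm with the best one for each network is known as universal optimality; see \cite{HWZ}. That very influential individuals can prevent learning is familiar from other models \cite{BG,GJ}.

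Our noiseless process is a synchronous version of the biased voter, or Williams--Bjerknes, model. On $\mathbb Z^d$ this model spreads at linear speed \cite{BrG}. On regular trees with small bias it survives but abandons every fixed vertex; see \cite{LTV} and the references there. This is the main obstacle on general graphs. Bounds for such models in terms of expansion are known \cite{DGRS,BGKM}, and the easy part (b) of Theorem~\ref{thm:growth} is of that type. We know of no earlier bound in terms of ball volumes on general graphs.

Three of our tools come from earlier work. Lemma~\ref{lem:dual} is modeled on the exact self-duality of the biased voter model, due to Sudbury and Lloyd \cite{SL}. Step 3 of Lemma~\ref{lem:core} uses the spectral profile argument of Goel, Montenegro and Tetali \cite{GMT}. The time-halving recursion in Proposition~\ref{prop:tree} is borrowed from the study of long-range growth \cite{CD,HF}. We prove all that we use.

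\section{Technical Details and Proofs}

\subsection{Basic Facts}
In Sections 4 and 5 we assume \eqref{eq:star}, and that all degrees are within a factor $D$ of each other. Put
\begin{gather*}
Q:=1/\mu,\qquad \LL:=\ln(mQ),\qquad a:=\sqrt{\ln Q/\LL},\qquad M:=Q^{1/a}=(mQ)^a=e^{\sqrt{\LL\ln Q}},\\
\kappa:=\delta\Delta/4,\qquad\theta:=\kappa/4,\qquad\gamma:=\theta/(512D),\qquad K:=\delta^{-2},\qquad \xi:=e^{-\theta K/16}.
\end{gather*}
Then $Q\le M\le mQ$. Constants hidden in $O(\cdot)$ are absolute and do not depend on $C$. By taking $C$ large in \eqref{eq:star}, we may assume that $Q$ and $1/\delta$ exceed any given constant, and that
\begin{equation}\label{eq:small}
D,\ \LL,\ 1/a,\ K,\ 1/\gamma\ \le\ Q^{1/1000},\qquad \xi\le(mQ)^{-C/256}.
\end{equation}
In particular $(mQ)^{O(1)}(\xi+e^{-\sqrt Q})\le1/Q$. We use these bounds without comment.

Let $\pi(u):=\deg u/d_{\max}\in[1/D,1]$, where $d_{\max}$ is the largest degree. Let $\ip gh:=\sum_u\pi(u)g(u)h(u)$, with norm $\|\cdot\|$. Put
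\[ f:=(1-\mu)\big(\alpha+\delta(\eta_1+\eta_2)/2\big)\in[1/4,5/8]. \]
\emph{The walk} $(X_i)$ moves to a random neighbor with probability $f$, and otherwise stays. Its transition operator $P$ is self-adjoint, with spectrum in $[-1/4,1]$. For $S\subseteq V$, let $\Phi_S(u)$ be the fraction of neighbors $u'$ of $u$ with $\one_S(u')\ne\one_S(u)$. Thus $P\one_S$ equals $f\Phi_S$ off $S$, and $1-f\Phi_S$ on $S$.

For a nonempty set $Z$, let $P_Z$ be the restriction of $P$ to $Z$, and let $\lambda(Z)$ be the least eigenvalue of $I-P_Z$. Equivalently, $\lambda(Z)$ is the least ratio of the \emph{energy} $\ip g{(I-P)g}$ to $\|g\|^2$ over nonzero $g$ vanishing off $Z$. Let $\ell(Z)$ be the largest expected time for the walk to leave $Z$, with $\ell(\emptyset)=0$.

\begin{fact}\label{f:mgf}
If $Y\sim\mathrm{Bernoulli}(p)$ and $0\le x\le\frac12$, then
$\frac14x^2p(1-p)\le xp+\ln\E e^{-xY}\le x^2p(1-p)$.
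\end{fact}
\begin{proof}
The second derivative of $\ln\E e^{-xY}$ is within a factor $e^{x}$ of $p(1-p)$. Apply Taylor's theorem.
\end{proof}

\begin{fact}\label{f:sets}
If $\emptyset\ne Z\subsetneq V$ and $|Z|\le m\sqrt Q$, then
\[ \ip{\one_Z}{\Phi_Z}\ge\frac1{D|Z|},\qquad\lambda(Z)\ge\frac1{8D|Z|^3},\qquad\ell(Z)\le\frac{4\LL}{\lambda(Z)}. \]
\end{fact}
\begin{proof}
Some $u\in Z$ has a neighbor outside $Z$, and at most $|Z|-1$ inside. So $\Phi_Z(u)\ge1/|Z|$.

If all degrees are at least $2|Z|$, each step leaves $Z$ with probability at least $1/8$, so $\lambda(Z)\ge1/8$. Otherwise each edge has conductance $f/d_{\max}\ge1/(8D|Z|)$. Let $g$ vanish off $Z$, with $\max|g|=1$. Then $|g|$ falls from $1$ to $0$ along a path of at most $|Z|$ edges. So its energy is at least $1/(8D|Z|^2)$, while $\|g\|^2\le|Z|$.

Finally, the walk stays in $Z$ for $t$ steps with probability at most $\sqrt{D|Z|}\,(1-\lambda(Z))^t$. This is at most $\frac12$ for $t=\lceil\LL/\lambda(Z)\rceil$.
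\end{proof}

\subsection{The Noiseless Dynamics}
Define a Markov chain $(S_t)$ on subsets of $V$. Given $S_t=S$, each $u$ belongs to $S_{t+1}$ independently with probability
\[ q(u):=P\one_S(u)+2\gamma\Phi_S(u). \]
This is imitation with two options, no exploration, and fixed adoption probabilities $f\pm2\gamma$. One checks that $\Phi_S/32\le q(1-q)\le\Phi_S$. Hence Fact~\ref{f:mgf} gives, for all $w:V\to[0,1]$ and $0<x\le\gamma$,
\begin{equation}\label{eq:basic}
\E\big[e^{-x\ip w{\one_{S_{t+1}}}}\mid S_t\big]\le e^{-x\Gamma_w(S_t)},\qquad\text{where }\Gamma_w(S):=\ip w{P\one_S+\gamma\Phi_S}.
\end{equation}
Taking $w=1$ shows that $e^{-\gamma\pi(S_t)}$ is a supermartingale. Therefore
\begin{equation}\label{eq:half}
\Pr[\pi(S_t)\le\pi(S_0)/2\text{ for some }t]\le e^{-\gamma\pi(S_0)/2}.
\end{equation}
Call $S_0$ a \emph{seed for $v$} if $S_0\subseteq B(v,Q)$ and $\pi(S_0)\ge4\gamma^{-1}\ln Q$.

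\begin{theorem}[Growth of the Noiseless Dynamics]\label{thm:growth}
From every seed for $v$, with probability at least $1-4/Q$, we have $|S_t|\ge n_1$ for some $t\le t_1$, in each of the following cases:
\begin{enumerate}
\item[(a)] all degrees are at most $D$, $\ t_1=M^{O(1)}r_v$ and $n_1=M^{-O(1)}m/r_v$;
\item[(b)] $n_1\le\min\{m,N-1\}$ is a positive integer and $t_1=Q/\varphi(n_1)$.
\end{enumerate}
\end{theorem}
We prove Theorem~\ref{thm:growth} in Section~\ref{sec:growth}.

\subsection{Main Result: The Learning Time on an Arbitrary Network}\label{sec:main}

\begin{theorem}[Learning Time of Imitation]\label{thm:main}
There is an absolute constant $C$ such that the following holds under \eqref{eq:star}. For every initial state and every individual $v$, we have $\Pr[v\notin A_t]\le\mu^{1/4}$ in each of the following cases:
\begin{enumerate}
\item[(a)] all degrees are at most $D$, and $t\ge r_v\exp\big(C\sqrt{\ln(m/\mu)\ln(1/\mu)}\big)$;
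\item[(b)] all degrees are within a factor $D$ of each other, and $t\ge\mu^{-3}\big(1/\varphi(n)+m/n\big)$ for some positive integer $n\le\min\{m,N-1\}$.
\end{enumerate}
\end{theorem}

\subsubsection{Duality}
Write $\E_t$ for expectation given the history of the learning dynamics up to time $t$.

\begin{lemma}\label{lem:dual}
Let $S\subseteq V$, and let $S'$ be obtained from $S$ by one independent step of the noiseless dynamics. Then
\[ \E_t\,e^{-\theta\pi(S\cap A_{t+1})}\le e^{-\theta\mu\pi(S)/(8m)}\;\E_t\,e^{-\theta\pi(S'\cap A_t)}+\xi. \]
\end{lemma}
\begin{proof}
Write $A=A_t$ and $R=R^{t+1}$, and let $o(u)$ be the option of $u$ at time $t$. Given $R$, the events $u\in A_{t+1}$ are independent. Their probabilities $p(u)$ satisfy
\begin{align*}
p(u)&=\big((1-\mu)\Phi_A(u)+\mu/m\big)(\alpha+\delta R_1)&&(u\notin A),\\
1-p(u)&=\frac{1-\mu}{\deg u}\sum_{u'\sim u,\ u'\notin A}(\alpha+\delta R_{o(u')})+\frac\mu m\sum_{j\ne1}(\alpha+\delta R_j)&&(u\in A).
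\end{align*}
Averaging over $R$,
\begin{equation}\label{eq:drift}
\bar p:=\E_tp\ \ge\ P\one_A+\kappa\Phi_A-2\mu\one_A+\mu/(4m).
\end{equation}
Let $g:=\Phi_A+\mu\one_A+\mu/m$. The formulas also show that $p(1-p)\le g$, that $p\ge(g+\one_A)/8$, and that $p(u)$ varies with $R$ in an interval of length at most $\delta g(u)$.

If $\ip{\one_S}{g+\one_A}\ge K$, then by Fact~\ref{f:mgf} the left side of the lemma is at most $\E_te^{-\theta\ip{\one_S}p/2}\le\xi$. So assume that $\ip{\one_S}{g+\one_A}<K$, and let $F:=\ip{\one_S}g<\delta^{-2}$. Apply Fact~\ref{f:mgf} given $R$, and then Hoeffding's lemma to the random variable $\ip{\one_S}p$:
\begin{align*}
\ln\E_te^{-\theta\pi(S\cap A_{t+1})}&\le-\theta\ip{\one_S}{\bar p}+\theta^2F+\theta^2\delta^2F^2/8\ \le\ -\theta\ip{\one_S}{\bar p-\kappa g/2}\\
&\le-\theta\Big\langle\one_S,\ P\one_A+\frac\kappa2\Phi_A-3\mu\one_A+\frac\mu{8m}\Big\rangle.
\end{align*}
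For the noiseless step, the lower bound in Fact~\ref{f:mgf} gives
\[ \ln\E_te^{-\theta\pi(S'\cap A)}\ge-\theta\ip{\one_A}q+\frac{\theta^2}{128D}\ip{\one_A}{\Phi_S}=-\theta\ip{\one_A}{P\one_S}+2\theta\gamma\ip{\one_A}{\Phi_S}. \]
Since $P$ is self-adjoint, it remains to show that $Z:=A\cap S$ satisfies
\[ \tfrac\kappa2\ip{\one_S}{\Phi_A}+2\gamma\ip{\one_A}{\Phi_S}\ge3\mu\pi(Z). \]
This is clear if $Z=\emptyset$. Otherwise note that $\pi(Z)<K$, so $|Z|<DK<N$. On $Z$ we have $\Phi_A+\Phi_S\ge\Phi_Z$. By Fact~\ref{f:sets}, the left side is at least $\gamma\ip{\one_Z}{\Phi_Z}\ge\gamma/(D^2K)\ge3\mu K$.
\end{proof}

\subsubsection{From Growth to Learning}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $t_1,n_1$ from Theorem~\ref{thm:growth}, with $n_1=n$ in case (b). Let $T:=\lceil t_1\rceil+\lceil Q^2m/n_1\rceil$. In both cases the hypothesis on $t$ gives $t\ge T+Q$. Also $T\le(mQ)^{O(1)}$, because $r_v\le m$ and $\varphi(n)\ge1/(Dn^2)$.

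\paragraph{Stage 1: every seed meets $A_s$.} Let $S_0$ be a seed for $v$, and let $s\ge T$. Run the noiseless dynamics independently of the learning dynamics. Apply Lemma~\ref{lem:dual} to the pairs $(S_i,A_{s-i})$ for $i=0,\dots,T-1$:
\[ \Pr[S_0\cap A_s=\emptyset]\le\E e^{-\theta\pi(S_0\cap A_s)}\le\E\exp\Big(-\frac{\theta\mu}{8m}\sum_{i<T}\pi(S_i)\Big)+T\xi. \]
Now use Theorem~\ref{thm:growth}, and apply \eqref{eq:half} at time $0$ and at the first time that $|S_i|\ge n_1$. With probability $1-O(1/Q)$ we get $\pi(S_i)\ge n_1/(2D)$ for all $i\ge t_1$. On this event the exponential is at most $e^{-\theta Q/(16D)}$. Hence $\Pr[S_0\cap A_s=\emptyset]=O(1/Q)$.

\paragraph{Stage 2: $v$ belongs to $A_t$.} Let $e_s(x):=\Pr[x\notin A_s]$ and $\bar\Phi_s:=\E\Phi_{A_s}$. Put $J:=\lceil Q^{1/3}\rceil$ and $k:=\lceil4D\gamma^{-1}\ln Q\rceil$. By Fact~\ref{f:sets}, the walk visits $k$ distinct vertices in expected time at most $32\LL Dk^4\le Q^{0.02}$. So for $x\in B(v,J^2)$, the range of an independent $J$-step walk from $x$ is a seed for $v$, except with probability $Q^{-0.31}$. If $x\notin A_s$ and this range meets $A_s$, then some step of the walk crosses the boundary of $A_s$. By Stage 1,
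\begin{equation}\label{eq:local}
e_s(x)\le2Q^{-0.31}+\sum_{j<J}P^j\bar\Phi_s(x)\qquad(s\ge T,\ x\in B(v,J^2)).
\end{equation}
By \eqref{eq:drift}, $e_{s+1}\le Pe_s-\kappa\bar\Phi_s+2\mu$. Iterating, we find that on all of $V$,
\[ e_t\le P^ie_{t-i}+2\mu J^2\quad(1\le i\le J^2),\qquad\quad\kappa\sum_{i=1}^{J^2}P^{i-1}\bar\Phi_{t-i}\le1+2\mu J^2\le2. \]
Insert \eqref{eq:local} into the first inequality at $v$, and average over $i$. Bound the resulting sums by applying $P^{j+1}$ to the second inequality. This gives
\[ e_t(v)\le2Q^{-0.31}+\frac2{\kappa J}+2\mu J^2\le Q^{-1/4}.\qedhere \]
\end{proof}

\section{Proof of Theorem \ref{thm:growth}}\label{sec:growth}

\subsection{Exponential Growth and Part (b)}
\begin{lemma}\label{lem:exp}
Let $w:V\to[0,1]$, $Y_t:=\ip w{\one_{S_t}}$, $\lambda\in(0,1]$ and $\iota\ge0$. Let $\sigma$ be a stopping time such that $Y_t\le m$ and $\Gamma_w(S_t)\ge(1+\lambda)Y_t-\iota$ whenever $t<\sigma$. Then
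\[ \Pr[\sigma>t]\le\exp\big(-\gamma Y_0+\iota t+me^{-\lambda t/2}\big). \]
\end{lemma}
\begin{proof}
Let $x_t:=\gamma(1+\lambda)^{-t}$. By \eqref{eq:basic}, the process $\one_{\sigma>t}\,e^{-x_tY_t-\iota t}$ is a supermartingale. If $\sigma>t$, then $x_tY_t\le me^{-\lambda t/2}$.
\end{proof}

For part (b), take $w=1$, $\lambda=\gamma\varphi(n_1)$ and $\iota=0$, and let $\sigma$ be the first time that $|S_t|>n_1$. At time $\lceil2\LL/\lambda\rceil\le t_1$, the bound in the lemma is at most $2Q^{-4}$. This proves (b).

For part (a), we verify the hypothesis of Lemma~\ref{lem:exp} as follows.

\begin{lemma}\label{lem:weight}
Let $w\ge0$ vanish outside $\Omega$ and satisfy $Pw\ge(1-\lambda)w-\iota$, where $\lambda>0$ and $\iota\ge0$. If $\ell(S\cap\Omega)\le1/(\sqrt Q\lambda)$, then $\Gamma_w(S)\ge(1+\lambda)\ip w{\one_S}-2\iota|S|$.
\end{lemma}
\begin{proof}
Let $Y:=\ip w{\one_S}$ and $\ell:=1/(\sqrt Q\lambda)$. Let $h(u)\le\ell$ be the expected time to leave $S\cap\Omega$ from $u$. Then $(I-P)h=1$ on $S\cap\Omega$, and $(I-P)h\ge-\ell\Phi_S$ on $\Omega\setminus S$. Hence
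\[ Y-\ell\ip w{\Phi_S}\le\ip w{(I-P)h}=\ip{(I-P)w}h\le\ell(\lambda Y+\iota|S|). \]
So $\ip w{\Phi_S}\ge(\sqrt Q-1)\lambda Y-\iota|S|$. Also $\ip w{P\one_S}\ge(1-\lambda)Y-\iota|S|$. The lemma follows since $\gamma(\sqrt Q-1)\ge2$.
\end{proof}

\subsection{Cores}
From now on all degrees are at most $D$, and
\[ n:=\min\{\lceil m/r_v\rceil,N-1\},\qquad L:=\lceil M^{35}\rceil. \]
Note that $m/(2r_v)\le n\le\min\{m,|B(v,r_v)|\}$. A \emph{core} is an inclusion-minimal nonempty set $\Omega$ with $|\Omega|\le n$ and $\lambda(\Omega)\le M^{-31}|\Omega|^{-a}$.

\begin{lemma}\label{lem:core}
Every core $\Omega$ has a \emph{center} $b\in\Omega$, a weight $w:V\to[0,1]$ and a level $y>0$ with the following properties, where $Y_t:=\ip w{\one_{S_t}}$.
\begin{enumerate}
\item[(i)] If $b\in S_0$, then with probability at least $1/Q$ we have $Y_t\ge y$ for some $t\le L$.
\item[(ii)] If $y'\in\{y,y/2\}$ and $Y_0\ge y'$, then $\Pr[Y_t<y'/2]\le(t+1)e^{-\sqrt Q}$ for all $t$.
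\item[(iii)] There is $s\le L$ such that $P^s\one_S(b)\ge M^{-O(1)}$ whenever $\ip w{\one_S}\ge y/4$.
\item[(iv)] If $Y_0\ge y/2$, then $\Pr[b\in S_t]\ge M^{-O(1)}$ for all $L\le t\le M^{100}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\lambda:=M^{-31}|\Omega|^{-a}\in[M^{-32},M^{-31}]$. By Fact~\ref{f:sets}, $|\Omega|\ge M^{10}$. By minimality, $\Omega$ is connected and
\begin{equation}\label{eq:FK}
\lambda(Z)>\lambda\,(|\Omega|/|Z|)^a\qquad\text{for }\emptyset\ne Z\subsetneq\Omega.
\end{equation}
Let $\psi$ be the positive principal eigenfunction of $P_\Omega$, extended by zero and scaled so that $\|\psi\|^2=|\Omega|$. Let $b$ maximize $\psi$, so that $1\le\psi(b)\le\sqrt{D|\Omega|}$. Set
\[ w:=\frac{\psi}{\psi(b)},\qquad y:=\frac{|\Omega|}{2M^3\psi(b)}\in[Q,m]. \]

\paragraph{Step 1: $\psi$ is rarely small.} For $0<h<\frac12$, the function $(\psi-h)_+$ has energy at most $\lambda|\Omega|$. Its squared norm is at least $\|\psi\|^2-2h\ip\psi1\ge(1-2h)|\Omega|$. If $\psi\le h$ on a fraction $x>0$ of $\Omega$, then \eqref{eq:FK} gives $1-2h\le(1-x)^a\le1-ax$. So $x\le2h/a$. Now let $Z\subseteq\Omega$ have $|Z|=z|\Omega|>0$. Taking $h=az/4$, we see that $\psi>h$ on at least half of $Z$. Therefore
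\begin{equation}\label{eq:mass}
\ip\psi{\one_Z}\ge z^2|\Omega|/Q,\qquad\ip{\psi^2}{\one_Z}\ge z^3|\Omega|/Q.
\end{equation}

\paragraph{Step 2: proof of (i) and (ii).} We have $Pw\ge(1-\lambda)w$. Let $Y:=\ip w{\one_S}$. If $Y<2y$, then \eqref{eq:mass} gives $|S\cap\Omega|\le|\Omega|/M$. Since $M^a=Q$, \eqref{eq:FK} and Fact~\ref{f:sets} give $\ell(S\cap\Omega)\le4\LL/(Q\lambda)$. So $\Gamma_w(S)\ge(1+\lambda)Y$ by Lemma~\ref{lem:weight}. If $b\in S_0$, then $Y_0\ge1/D$, and Lemma~\ref{lem:exp} bounds the probability of failure in (i) by $\exp(-\gamma/D+me^{-M})\le1-1/Q$.

If $Y\ge2y$, then $\Gamma_w(S)\ge(1-\lambda)Y\ge y$. So in all cases \eqref{eq:basic} yields $\E e^{-\gamma Y_{t+1}}\le\E e^{-\gamma Y_t}+e^{-\gamma y}$. Markov's inequality now gives (ii), since $\gamma y/4\ge\sqrt Q$.

\paragraph{Step 3: mixing in the core.} Consider the Markov kernel on $\Omega$ given by
\[ \hat Pg:=\frac{P_\Omega(\psi g)}{(1-\lambda(\Omega))\psi}. \]
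It is reversible for the probability measure $\hat\pi:=\psi^2\pi/|\Omega|$, and its spectrum lies in $[-\frac12,1]$. Let $\hat{\mathcal E}(g):=\ip g{(I-\hat P)g}_{\hat\pi}$.

Its spectral gap is at least $a\lambda/2$. Indeed, an eigenfunction for the second eigenvalue $\lambda_2$ of $I-P_\Omega$ takes both signs. We may assume that it is positive on a set $Z$ with $|Z|\le|\Omega|/2$. Its positive part shows that $\lambda_2\ge\lambda(Z)$, and $\lambda(Z)\ge2^a\lambda\ge(1+a/2)\lambda$ by \eqref{eq:FK}.

Next, suppose that $0<\hat\pi(Z)\le x\le Q^{-2}$. Then \eqref{eq:mass} gives $|Z|\le x^{1/6}|\Omega|$. By \eqref{eq:FK}, every $g$ supported on $Z$ has
\[ \hat{\mathcal E}(g)\ge(\lambda(Z)-\lambda)\|g\|_{\hat\pi}^2\ge\tfrac16a\lambda\ln(1/x)\,\|g\|^2_{\hat\pi}. \]
Let $g\ge0$ have mean $1$ and variance $\mathcal V$ under $\hat\pi$. The function $(g-\mathcal V/4)_+$ has squared norm at least $\mathcal V/2$, and its support has measure at most $4/\mathcal V$. Hence
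\[ \hat{\mathcal E}(g)\ge\tfrac1{12}a\lambda\mathcal V\ln(\mathcal V/4)\ \text{ if }\mathcal V\ge4Q^2,\qquad\quad\hat{\mathcal E}(g)\ge\tfrac12a\lambda\mathcal V\ \text{ always}. \]
Applying $\hat P$ reduces the variance by $\ip g{(I-\hat P^2)g}_{\hat\pi}\ge\hat{\mathcal E}(g)/2$. So each step multiplies $\ln(\mathcal V/4)$ by at most $1-a\lambda/24$ while $\mathcal V\ge4Q^2$. After that, each step multiplies $\mathcal V$ by at most $1-a\lambda/4$. A variance of $(mQ)^{O(1)}$ therefore falls to $\frac14$ within
\[ t_0=O\big(\ln Q/(a\lambda)\big)=O(\ln M/\lambda) \]
steps.

\paragraph{Step 4: proof of (iii) and (iv).} If $\ip w{\one_S}\ge y/4$, then $c:=\ip\psi{\one_S}/|\Omega|\ge1/(8M^3)$. The functions $g_1:=\one_{\{b\}}/\hat\pi(b)$ and $g_2:=\one_{S\cap\Omega}/(c\psi)$ have mean $1$ under $\hat\pi$. Their variances are at most $D|\Omega|$ and $c^{-2}$. Let $s:=2t_0\le L$. By Step 3 and Cauchy--Schwarz,
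\[ P^s\one_S(b)\ge(1-\lambda(\Omega))^s\,\psi(b)\,c\,\ip{\hat P^{t_0}g_1}{\hat P^{t_0}g_2}_{\hat\pi}\ge\tfrac34c(1-\lambda)^s\ge M^{-O(1)}. \]
This is (iii). For (iv), part (ii) gives $Y_{t-s}\ge y/4$ with probability at least $\frac12$. Since $q\ge P\one_S$, we also have $\Pr[b\in S_t\mid S_{t-s}]\ge P^s\one_{S_{t-s}}(b)$.
\end{proof}

\subsection{Terminals}
Fix a center for every core, and let $U_0$ be the set of centers. For $b\in U_0$, let $w_b$ and $y_b$ come from one core with center $b$. Let $h_s(u)$ be the probability that the walk from $u$ avoids $U_0$ at times $0,\dots,s$. Put $U_1:=\{u:h_L(u)\ge\frac12\}$.

\begin{lemma}\label{lem:escape}
If $S_0$ meets $U_1$, then with probability at least $1/Q$ we have $|S_t|>n$ for some $t\le L$.
\end{lemma}
\begin{proof}
Let $\lambda:=M^{-34}$ and $w:=\sum_{s=0}^L\lambda(1-\lambda)^{L-s}h_s$. Then $0\le w\le1$, with $w=0$ on $U_0$ and $w\ge\frac14$ on $U_1$. Off $U_0$ we have $Ph_s=h_{s+1}$, so $Pw\ge(1-\lambda)w-e^{-M}$ everywhere.

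A nonempty set $Z\subseteq V\setminus U_0$ with $|Z|\le n$ contains no core. So $\lambda(Z)>M^{-32}$, and $\ell(Z)\le M^{33}$. By Lemma~\ref{lem:weight} with $\Omega=V\setminus U_0$, we may apply Lemma~\ref{lem:exp} with $\iota=2me^{-M}$ up to the first time that $|S_t|>n$. The probability of failure is at most
\[ \exp\big(-\gamma/(4D)+2mLe^{-M}+me^{-M/2}\big)\le1-1/Q.\qedhere \]
\end{proof}

Call the points of $U:=U_0\cup U_1$ \emph{terminals}, and let $\tau\ge0$ be the time at which the walk hits $U$. From any vertex, $\tau\le L$ with probability at least $\frac12$. So $\E\tau\le2L$. Let $\nu_x$ be the law of $X_\tau$ when $X_0=x$. Put
\[ \rho:=M^{-39},\qquad H:=\lceil4L/\rho\rceil,\qquad\text{so that }\Pr[\tau>H]\le\rho/2\text{ from any vertex}. \]
Let $\mathcal F_t$ be the history of the noiseless dynamics. We use three terms.
\begin{itemize}
\item A terminal $b\in U_0$ is \emph{captured} from the first time that $\ip{w_b}{\one_{S_t}}\ge y_b$ onwards.
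\item It is \emph{lost} if $\ip{w_b}{\one_{S_t}}<y_b/2$ at a later time.
\item A vertex $x$ is \emph{covered} once the captured terminals have $\nu_x$-mass at least $\rho$.
\end{itemize}
A terminal is covered exactly when it is captured.

There is $p=M^{-O(1)}$, with $p\le1$, such that if $x$ is covered at time $t$ and no terminal has been lost, then
\begin{equation}\label{eq:emit}
\Pr[x\in S_{t+H+L}\mid\mathcal F_t]\ge2p.
\end{equation}
Indeed, the functions $g_i(u):=\Pr[u\in S_{t+H+L-i}\mid\mathcal F_t]$ satisfy $g_i\ge Pg_{i+1}$. So $g_i(X_i)$ is a supermartingale along the walk from $x$. Stop it at $\min\{\tau,H\}$. With probability at least $\rho/2$ the walk is then at a captured terminal, where Lemma~\ref{lem:core}(iv) applies.

Let $\zeta$ be the first time that $|S_t|\ge pn$, or a terminal is lost, or $S_t=\emptyset$. Let $T_x$ be the minimum of $\zeta$ and the time at which $x$ becomes covered.

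For stopping times $\sigma,\sigma'$, define the \emph{delay} $[\sigma\to\sigma']$ as the least $R\in[0,\infty]$ such that, for all $t$,
\[ \E[(\sigma'-t)_+\mid\mathcal F_t]\le R\quad\text{on }\{\sigma\le t\}. \]
Delays obey three rules.
\begin{enumerate}
\item[(D1)] $[\sigma\to\sigma'']\le[\sigma\to\sigma']+[\sigma'\to\sigma'']$.
\item[(D2)] $[\min_i\sigma_i\to\sigma]\le\max_i[\sigma_i\to\sigma]$.
\item[(D3)] If $R\ge1$ and $[\sigma\to\sigma_i]\le R$ for $i=1,\dots,k$, where $k\le m$, then $[\sigma\to\max_i\sigma_i]\le\sqrt Q\,R$.
\end{enumerate}
For (D1), condition at time $\max\{\sigma',t\}$. Rule (D2) is immediate. For (D3), repeated use of Markov's inequality gives $\Pr[\sigma_i>t+j\lceil2R\rceil\mid\mathcal F_t]\le2^{-j}$ on $\{\sigma\le t\}$. A union bound then gives a delay of $O(\LL R)$.

\begin{lemma}\label{lem:moves}
There is $W=M^{O(1)}$, with $W\ge1$, such that:
\begin{enumerate}
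\item[(i)] if $x'$ is $x$ or a neighbor of $x$, and $Z\subseteq U$ has $\nu_{x'}(Z)\ge\rho$, then $[T_x\to\min_{b\in Z}T_b]\le W$;
\item[(ii)] $\E\min_{b\in U}T_b\le W$;
\item[(iii)] if $Z\subseteq V$ and $|Z|=n$, then $[\max_{x\in Z}T_x\to\zeta]\le W$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each part we describe an attempt that lasts $M^{O(1)}$ steps and succeeds with conditional probability $M^{-O(1)}$. It can be repeated as long as $\zeta$ has not occurred. This suffices, since each target time is at most $\zeta$.

(i) By \eqref{eq:emit}, the process contains $x$ after $H+L$ steps with probability at least $2p$. One step later it contains $x'$ with probability at least $1/(4D)$. Restart the clock there. Let $w_i(u)$ be the probability that the walk from $u$ visits $Z$ within $H-i$ steps. Then $w_0(x')\ge\rho/2$, $w_H=\one_Z$, and $w_i=Pw_{i+1}$ off $Z$. By \eqref{eq:basic}, $\exp(-\gamma\ip{w_i}{\one_{S_i}})$ is a supermartingale until $S_i$ meets $Z$. It equals $1$ at time $H$ if no meeting has occurred. So the process meets some $b\in Z$ within $H$ steps with probability at least $1-e^{-\gamma\rho/(2D)}$. By Lemma~\ref{lem:core}(i) or Lemma~\ref{lem:escape}, with probability at least $1/Q$ the time $T_b$ is at most $L$ steps later.

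(ii) Before $\zeta$, the process contains some vertex $x'$. Continue as in (i), with $Z=U$.

(iii) By \eqref{eq:emit}, $|S_{t+H+L}\cap Z|$ has conditional mean at least $2pn$. As it is at most $n$, it is at least $pn$ with probability at least $p$.
\end{proof}

\subsection{Crossing an Edge}
By (D1),
\[ d(b,b'):=\max\{[T_b\to T_{b'}],\,[T_{b'}\to T_b]\} \]
is a pseudometric on $U$, with values in $[0,\infty]$. Let $U(b,R)$ denote its closed balls. For $R\ge W$ and any vertex $x$, we claim that
\begin{align}
\nu_x(U(b,R))\ge\rho\ \text{ or }\ |U(b,R)|\ge n\quad&\Longrightarrow\quad[T_b\to T_x]\le QR,\label{eq:fill}\\
\nu_x(U(b,R))\ge\rho\ \text{ and }\ \nu_x(U(b',R))\ge\rho\quad&\Longrightarrow\quad d(b,b')\le3QR.\label{eq:link}
\end{align}
To prove \eqref{eq:fill}, suppose first that the ball has at least $n$ points. Apply (D3) to $n$ of them, then Lemma~\ref{lem:moves}(iii), and recall that $T_x\le\zeta$. Otherwise the ball has $\nu_x$-mass at least $\rho$, so $T_x\le\max_{c\in U(b,R)}T_c$, and (D3) applies to the whole ball.

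To prove \eqref{eq:link}, pass from $T_b$ to $T_x$ by \eqref{eq:fill}. Then pass to $\min_{c\in U(b',R)}T_c$ by Lemma~\ref{lem:moves}(i), and to $T_{b'}$ by (D2). The total delay is at most $QR+W+R$. The same holds with $b$ and $b'$ exchanged.

The next lemma is the multiscale step.

\begin{lemma}\label{lem:scales}
There is $R_*\in[W,M^{O(1)}]$ such that for every vertex $x$, the terminals $b$ with $\nu_x(U(b,R_*))\ge\rho$ or $|U(b,R_*)|\ge n$ have $\nu_x$-mass at least $\frac12$.
\end{lemma}
\begin{proof}
Fix a scale $R\ge W$. Call a terminal $b$ \emph{heavy for $z$} if $\nu_z(U(b,2R))\ge\rho$. Call it \emph{stalled} if $|U(b,7QR)|\le M|U(b,R)|$. Let $\mathcal H_z$ be the set of stalled $b$ with
\[ \rho\le\nu_z(U(b,2R))<4D\rho. \]
We first show that $\nu_z(\mathcal H_z)\le4DM\rho$. Take a maximal family $b_1,\dots,b_k$ in $\mathcal H_z$ with pairwise distances greater than $2R$. By \eqref{eq:link}, these distances are at most $6QR$. So the balls $U(b_i,R)$ are disjoint, and all of them lie in $U(b_j,7QR)$ for each $j$. Choose $j$ with $|U(b_j,R)|$ least. Since $b_j$ is stalled, $k\le M$. The balls $U(b_i,2R)$ cover $\mathcal H_z$, and each has mass less than $4D\rho$. This gives the bound.

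Now run the walk from $x$. Suppose that $b=X_\tau$ is stalled and is not heavy for $x$. As $b$ is heavy for itself, there is a first $i\in[1,\tau]$ such that $b$ is heavy for $X_i$. Since $X_{i-1}\notin U$, we have
\[ \nu_{X_{i-1}}\ge P(X_{i-1},X_i)\,\nu_{X_i}\ge\nu_{X_i}/(4D). \]
Hence $X_\tau\in\mathcal H_{X_i}$. By the Markov property at each time $i$,
\[ \nu_x\{b:\ b\text{ is stalled and not heavy for }x\}\le\sum_{i\ge1}\Pr[\tau\ge i]\cdot4DM\rho\le8LDM\rho\le M^{-2}. \]
Apply this at the scales $R_k:=W(7Q)^k$ for $0\le k<k_*:=\lceil1/a\rceil$. Let $R_*:=R_{k_*}\le WM^4$. Outside a set of $\nu_x$-mass at most $k_*M^{-2}\le\frac12$, at each scale $b$ is heavy for $x$ or is not stalled. If it is heavy at some scale, then $\nu_x(U(b,R_*))\ge\rho$. Otherwise it is never stalled, and $|U(b,R_*)|\ge M^{k_*}\ge mQ\ge n$.
\end{proof}

Let $x,x'$ be neighbors, and let $Z$ be the set of terminals that Lemma~\ref{lem:scales} gives for $x'$. Lemma~\ref{lem:moves}(i), followed by \eqref{eq:fill} and (D2), yields
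\begin{equation}\label{eq:edge}
[T_x\to T_{x'}]\le W+QR_*=M^{O(1)}.
\end{equation}

\subsection{Proof of Part (a)}
By Lemma~\ref{lem:moves}(ii), with probability at least $1-1/Q$ some terminal $b$ has $T_b\le QW$. If $T_b<\zeta$, then $b$ is captured at time $T_b$. By Lemma~\ref{lem:core}(iv), it then belongs to $S_{T_b+L}$ with positive probability. The process advances by at most one edge per step, so $b\in B(v,r')$, where $r':=Q+QW+L$. Thus, whether or not $T_b<\zeta$, the time
\[ \sigma:=\min_{x\in B(v,r')}T_x \]
is at most $QW$ on this event.

Choose $n$ vertices of $B(v,r_v)$. Each is within distance $r_v+r'$ of every point of $B(v,r')$. By \eqref{eq:edge}, (D1)--(D3) and Lemma~\ref{lem:moves}(iii), we get $[\sigma\to\zeta]\le M^{O(1)}r_v$. By Markov's inequality, $\zeta\le t_1$ with probability at least $1-2/Q$, for some $t_1=M^{O(1)}r_v\le(mQ)^{O(1)}$.

It remains to exclude the two bad causes of $\zeta$. By \eqref{eq:half}, the process dies out with probability at most $1/Q$. A terminal lost at time $\zeta$ was captured at some time $t<\zeta$, when $|S_t|\le m$. We have
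\[ \sum_b\pi(b)\sum_{s\le L}P^s\one_{S_t}(b)\le(L+1)m. \]
So by Lemma~\ref{lem:core}(iii), at most $M^{O(1)}m$ terminals become captured at each such time. By Lemma~\ref{lem:core}(ii), each of them is lost by time $t_1$ with conditional probability at most $(t_1+1)^2e^{-\sqrt Q}$. Summing over $t\le t_1$ gives at most $1/Q$.

Hence, with probability at least $1-4/Q$, we have $\zeta\le t_1$ and $|S_\zeta|\ge pn\ge pm/(2r_v)$. This proves Theorem~\ref{thm:growth}.\qed

\section{Lower Bounds}
In a general \emph{algorithm}, individuals know $G$ and have unlimited memory and shared randomness. In each step, every individual exchanges arbitrary messages with all her neighbors, inspects the current signal of one option, and chooses an option to hold.

\begin{proposition}[All Algorithms]\label{prop:all}
Let a uniformly random option have quality $\eta+\Delta$, and all others quality $\eta$. Under any algorithm, $v$ holds the best option at time $t$ with probability at most $1/m+2t/r_v$.
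\end{proposition}
\begin{proof}
Couple the run with a null run in which all options have quality $\eta$, so that only the signals of the best option $j$ differ. The choice of $v$ at time $t$ depends on the signals only through inspections made at steps $i\le t$ within distance $t-i$ of $v$. There are at most $t|B(v,t)|$ of these. If in the null run none of them concerns $j$, then by induction on $i$ they agree in the two runs, and so does the choice of $v$. The null run is independent of $j$. So the probability is at most $(1+t|B(v,t)|)/m$. For $1\le t<r_v$ we have $|B(v,t)|<m/(r_v-1)\le2m/r_v$. The other values of $t$ are trivial.
\end{proof}

\begin{proposition}[The Binary Tree]\label{prop:tree}
There is $c>0$ such that the following holds for large $m=2^h$. Let $G$ be the complete binary tree with $m$ leaves, and let $\eta_1=1$ and $\eta_2=0$. Let $\delta\le c/\ln m$ and $\mu\le\frac12$, and let the initial options be independent and uniform. Then every leaf $v$ has $r_v\le2h$, but $\Pr[v\in A_t]\le m^{-1/2}$ for all $t\le e^{c\sqrt{\ln m}}$.
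\end{proposition}
\begin{proof}
The tree has diameter $2h$, so $r_v\le2h$. Draw random arrows backwards in time, independently at all points $(u,i+1)$. If $u$ considers a random option, draw an arrow to $(u,i)$. If she samples the neighbor $u'$, draw an arrow to $(u',i)$ alone with probability $\alpha$, to $(u,i)$ alone with probability $\alpha$, and to both with probability $\delta$. The last case stands for adopting only if the option is $1$. Then $v\in A_t$ only if option $1$ was drawn, initially or by exploration, at a point reachable from $(v,t)$. These draws are independent of the arrows. So $m\Pr[v\in A_t]$ is at most the expected number of reachable points.

Each point sends at most $1+\delta$ arrows in expectation, and at least $\frac14$ to neighbors. Let $x_0:=1+20\delta$, so that $x_0^h\le2$ if $c$ is small. Both $x=x_0$ and $x=2/x_0$ satisfy $1/x\le(x+2/x)/3\le1-4\delta$. Hence, at any vertex other than a leaf, following the arrows does not increase the expected sum of $x^{\mathrm{height}}$. This has two consequences.
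\begin{enumerate}
\item From any vertex, the expected number of paths stopped at their first leaf, or after a fixed number of steps if that is earlier, is at most $2$.
\item From a leaf, the expected number of paths that first reach height $k$ without revisiting the leaves is at most $4\cdot2^{-k}$.
\end{enumerate}
Let $n(t)$ be the expected number of leaves visited by paths of at most $t$ steps from a leaf $v$, and let $t':=\lfloor t/2\rfloor$. The highest vertex $z$ of a path from $v$ to another leaf is the ancestor of $v$ at some height $k$. The path ends at one of the $2^k$ leaves below $z$. Fix $k$.

Splitting at the last leaf visited and using item 2, some path reaches $z$ within $t'$ steps with probability at most $4t'n(t')2^{-k}$. So these paths contribute at most $2t\,n(t')$ leaves in expectation. Every other path is at $z$ at some step $i>t'$, with at most $t'$ steps left. By item 1, each $i$ contributes at most $2n(t')$. Summing over $k$,
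\[ n(t)\le1+4ht\,n(t')\le5ht\,n(\lfloor t/2\rfloor),\qquad\text{so}\qquad n(t)\le(5ht)^{1+\log_2t}\quad(t\ge1). \]
Splitting again at the last leaf and using item 1, the expected number of reachable points is at most $2(t+1)^2n(t)$. This is at most $\sqrt m$ in the stated range of $t$.
\end{proof}

\begin{proposition}[The Star]\label{prop:star}
On a star of any size, with $\delta\le1/256$ and $0<\mu\le\frac14$, the long-run average of $\E|A_t|/N$ is $O(\delta+1/m)$.
\end{proposition}
\begin{proof}
Let $x_t$ indicate that the center is in $A_t$, and let $y_t$ be the fraction of leaves in $A_t$. Put $z_t:=x_t+y_t\in[0,2]$ and $g_t:=|x_t-y_t|$. In the formulas for $p(u)$ in Lemma~\ref{lem:dual}, the sampling terms proportional to $\alpha$ cancel between the center and the leaves. So
\[ -2\delta g_t-2\mu\ \le\ \E_t[z_{t+1}-z_t]\ \le\ 2\delta g_t+2\mu/m-\mu z_t/8. \]
Given the signals, $x_t$ flips with a probability in $[g_t/4,5/8]$, independently of the leaves. Hence $\E_t(z_{t+1}-z_t)^2\ge g_t/16$, and $\E_t[z_{t+1}^2-z_t^2]\ge g_t/32-8\mu$. As $z_t$ is bounded, the long-run average of $\E g_t$ is at most $256\mu$. The upper bound on the drift then shows that the long-run average of $\E z_t$ is $O(\delta+1/m)$.
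\end{proof}

\section{Conclusion and Future Work}
On every network of bounded degree, an individual who remembers one option and looks at one neighbor per step learns within a factor $m^{o(1)}$ of the best possible time. The proof uses the signals only through the fact that, given the past, $R_1^t$ has mean at least $\eta_1$ and the others have mean at most $\eta_2$. Subject to this, they may depend on each other across options and time. Since the initial state is arbitrary, the same bound also holds for the time to recover after the qualities change. These observations address part of the second open direction in \cite{CKV}.

Several questions remain. Our bounds are asymptotic, and we have not tried to reduce the large constant $C$. They need a gap $\Delta$, and a sensitivity $\delta$ that is smaller than $\Delta$ by a logarithmic factor. It would be good to treat constant $\delta$, and to obtain bounds that do not involve the gap. The upper and lower bounds on the overhead differ by $\sqrt{\log\log m}$ in the exponent. Finally, when degrees are polynomial in $m$, the fair comparison is with algorithms that contact one random neighbor per step. We do not know whether imitation is nearly optimal among those on every regular graph.

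\end{document}
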